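# Distributed Learning with Optimal Point-to-Point Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of $N$ examples is divided among $m$ machines. Their task is to minimize, at the centralized rate, a convex risk with $\ell_q$-bounded gradients over a convex subset of the $\ell_1$ ball in $\mathbb R^d$. Acharya, De Sa, Foster and Sridharan (2019) accomplished this by passing $\tilde O(m^{2q-1}+N^{q/2})$ bits from machine to machine, and they asked for matching upper and lower bounds.

We give such bounds for point-to-point protocols, in which each message has one recipient. For every fixed $q\ge2$ and $d\ge N^{q/2}$, the optimal total communication is
$$\tilde\Theta\big(m^{\frac q2+\frac q{q+2}}+N^{\frac q2}\big).$$
For $q=2$, the term $m^3$ becomes $m^{3/2}$. We also determine the answer in smaller dimensions. The algorithm contacts each machine once and assumes only a second moment bound on the gradients. The lower bound allows unlimited interaction, and it shows that the exponent of $m$ is optimal even for uniformly bounded gradients.

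## 1 Introduction

Let $z_1,\dots,z_N$ be independent draws from an unknown distribution $\mathcal D$, and let $F(w)=\mathbb E_{z\sim\mathcal D}\,\ell(w,z)$ be the risk under a convex loss. A learner seeks a model $\hat w$ with small excess risk
$$F(\hat w)-F^\star,\qquad F^\star:=\min_{w\in\mathcal W}F(w).$$
In the distributed problem, each of $m$ machines holds $n=N/m$ examples, and the learner pays for every bit transmitted.

Suppose that $\mathcal W$ lies in the $\ell_1$ ball of radius $B$ and that gradients have $\ell_q$ norm at most $R$, for a fixed $q\in[2,\infty)$. The centralized rate is then of order $BR/\sqrt N$ in any dimension. The main theorem of Acharya et al. (2019, Theorem 3) attains this rate with $\tilde O(m^{2q-1}+N^{q/2})$ bits, so communication also needs to grow only logarithmically in $d$. The polynomial dependence on $m$ was left open, and it is the subject of this paper:

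*How many bits must travel between the machines for them to learn at the centralized rate?*

### 1.1 How Precisely Must a Machine Know the Model?

In the sparsified mirror descent algorithm of Acharya et al., each machine reads only its predecessor's message. Their bound therefore includes the cost of telling each machine where to compute gradients. We keep this accounting and charge for messages both to and from the machines.

Describing a point of the unit $\ell_1$ ball to precision $\rho$, in the norm dual to $\ell_q$, takes about $\rho^{-q}$ bits. For nonsmooth losses, a gradient taken at the rounded point can differ from the true gradient by a constant, however small $\rho$ is. This suggests that every machine needs a precise model. We show that precision $\rho$ is needed by only about a $\rho^{4/(q+2)}$ fraction of them.

### 1.2 Contributions

Define
$$\beta=\frac4{q+2},\qquad \Gamma(m,d)=m\cdot\min\{\sqrt m,\ d^{1/q}\}^{\,q-\beta}.$$
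Then $\Gamma(m,d)\le m^{q/2+q/(q+2)}$, with equality when $d\ge m^{q/2}$.

- **Upper bound.** The centralized rate can be attained with $\tilde O(\Gamma(m,d))$ bits. Delivering the final model to a server costs a further $\tilde O(\min\{N^{q/2},d\})$ bits (Theorem 2). The term $m^{2q-1}$ thus drops from $m^3$ to $m^{3/2}$ for $q=2$, and from $m^7$ to $m^{8/3}$ for $q=4$.
- **Weaker assumptions.** A second moment bound replaces the uniform bound on gradients. The risk still has no logarithmic factor, and the output belongs to $\mathcal W$.
- **Lower bound.** Under the second moment assumption, both terms are necessary up to logarithms, for every $n$ and all sufficiently large $m$ and $d$ (Theorem 1). For $n=1$ the hard instances have uniformly bounded gradients. Hence the exponent of $m$ cannot be lowered under the original assumptions either.

Our risk bound has a factor $q-1$ where Acharya et al. have $\sqrt{q-1}$, and our communication bound has more logarithmic factors. The algorithm is valid in their formal model, which lets each machine read all earlier messages for free. The lower bound $\tilde\Omega(\Gamma)$ is specific to point-to-point communication.

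### 1.3 Related Work

We know of no published improvement on the bound of Acharya et al. for point-to-point protocols. Mayekar and Tyagi (2020) study gradient compression in $\ell_p$ spaces, with the query point supplied for free. Philippenko and Dieuleveut (2021) and Gruntkowska et al. (2023) compress in both directions for smooth objectives. Tyurin (2025) proves server-to-worker lower bounds for nonconvex problems under random sparsification. Vempala et al. (2020) and Ghadiri et al. (2024) study point-to-point optimization with arbitrarily partitioned data and costs polynomial in $d$.

The exponent $2-\beta=2q/(q+2)$ also governs the oracle complexity of noiseless $\ell_1/\ell_q$ optimization, recently settled by Bullins et al. (2026) and Martínez-Rubio and Guzmán (2026). In high dimension, $\Gamma$ is the product of that oracle complexity and the description length of one model, both at accuracy $m^{-1/2}$. We do not use their theorems. Noisy optimization requires many more queries, and our task is to make most of them cheap.

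Several ingredients come from earlier work.

- Sampling a random precision level is multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015). Zukerman et al. (2025) applied it to gradient compression.
- Our potential is that of a perturbed leader (Kalai and Vempala, 2005). Its change-of-measure analysis follows the approach of Abernethy et al. (2019) and resembles Steiner point arguments (Bubeck et al., 2020).
- Local proximal problems appear in Wang et al. (2017). Validation over a grid of radii appears in Lawrence et al. (2025).
- The lower bound combines a maximum over a random subset of a code, in the style of Feldman (2016), with asymmetric indexing (Miltersen et al., 1998).

## 2 Point-to-Point Protocols: Basic Results

### 2.1 Preliminaries

Put $p=q/(q-1)$ and $C_q=q-1$. The letters $C,c$ denote positive absolute constants. The notation $\tilde O$ hides a constant and a power of $\log(2dN)$, each depending only on $q$.

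**Assumption 1.** The set $\mathcal W\subseteq\{w:\|w\|_1\le B\}$ is nonempty, closed and convex. Each $\ell(\cdot,z)$ is convex and $G(z)$-Lipschitz in $\ell_p$ on $\mathcal W$. The risk is finite, and $\mathbb E\,G(z)^2\le R^2$.

Uniformly $\ell_q$-bounded gradients correspond to $G\equiv R$. Everything except $\mathcal D$ is known to all parties. In the algorithm and proofs we rescale to $B=R=1$. We also extend the loss to $\mathbb R^d$ by $\min_{v\in\mathcal W}\{\ell(v,z)+G(z)\|w-v\|_p\}$, which preserves convexity and the Lipschitz constant.

We use the standard coordinator formulation of point-to-point communication.

- A server with no data has a private channel to each machine.
- Based on the transcript so far, the server chooses the channel and direction of the next bit.
- A bit sent by a machine depends on its sample and on the history of its own channel.
- The cost is the worst-case total number of bits in both directions.

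Public and private randomness are allowed, and computation is not charged. Routing sparsified mirror descent through the server changes its cost by a constant factor.

### 2.2 Compressing Models and Gradients

Deterministic rounding is the only compression we use. Let $[x]_t$ be the result of rounding each coordinate of $x$ toward zero to a multiple of $t$.

**Lemma 1.** *Let $0<\rho\le1$, $\|w\|_1\le1$ and $\|g\|_q\le1$. Then*
$$\|w-[w]_{\rho^q}\|_p\le\rho,\qquad \|g-[g]_\rho\|_\infty\le\rho,\qquad \|[g]_\rho\|_q\le\|g\|_q.$$
*Each rounded vector can be encoded in $O(\min\{\rho^{-q},d\}\log(2d\rho^{-q}))$ bits.*

### 2.3 Impossibility

**Theorem 1.** *There are $c_q,d_q>0$ with the following property. Let $d\ge d_q$, let $\mathcal W$ be the unit $\ell_1$ ball, and let $R=1$. In each case below there is a loss such that every $b$-bit protocol with expected excess risk at most $\varepsilon$, for all distributions satisfying Assumption 1, obeys the stated bound.*

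*(a) If $0<n\varepsilon^2\le c_q$, then*
$$b\ge \frac{c_q}{\log^2(2m)}\,\Gamma\Big(\frac1{n\varepsilon^2},\,d\Big).$$
*This holds even if the output may depend on both the whole transcript and the sample of machine $m$. For $n=1$, the loss has $G\equiv1$.*

*(b) If $0<\varepsilon\le c_q$ and the server produces the output, then $b\ge c_q\min\{\varepsilon^{-q},d\}$. The loss has $G\equiv1$.*

In the instance for (a), the model consists of an address of $D\approx\tau^{-q}$ bits and a list of $K\approx\tau^{-(2-\beta)}$ signs. An informative example is an exponentially long random table, whose entry at the correct address is correlated with one sign. No single machine has enough data to determine the address. The table is therefore useless until the machine's channel has carried $\Omega(D)$ bits, and this cost recurs for every machine whose tables are used.

## 3 Multilevel Perturbed Leader

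Our main result matches Theorem 1.

**Theorem 2.** *Fix $q\ge2$ and suppose Assumption 1 holds. For all $m,n,d$, there is a point-to-point protocol that contacts each machine once, uses $\tilde O(\Gamma(m,d))$ bits, and leaves on machine $m$ a model $\hat w\in\mathcal W$ with*
$$\mathbb E F(\hat w)-F^\star\le C\,\frac{C_qBR}{\sqrt N}.$$
*With $\tilde O(\min\{N^{q/2},d\})$ further bits, the server obtains a model in $\mathcal W$ with the same guarantee.*

*For linear models with a $1$-Lipschitz link and $\mathbb E\|x\|_q^2\le R^2$, this last transmission needs only $O(N\log(2d))$ bits, provided the output may be any point of the $\ell_1$ ball of radius $B$.*

Taking $\varepsilon$ to be a constant multiple of $N^{-1/2}$ in Theorem 1 gives the following characterization.

**Corollary 1.** *Fix $q$ and a sufficiently large constant $A$. Under Assumption 1, for every $n$ and all $m,d$ above thresholds depending only on $q$ and $A$, the point-to-point communication needed for the server to attain expected excess risk $ABR/\sqrt N$ is*
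$$\tilde\Theta\big(\Gamma(m,d)+\min\{N^{q/2},d\}\big).$$
*If the model may remain on machine $m$, it is $\tilde\Theta(\Gamma(m,d))$. The hidden constants may depend on $A$.*

For larger target errors $\varepsilon$, running the protocol on only $O(C_q^2/(n\varepsilon^2))$ machines again matches Theorem 1(a).

### 3.1 Local Objectives

If $m\le C_q$, mirror descent on machine $m$ alone has excess risk $O(\sqrt{C_q/n})\le O(C_q/\sqrt N)$. We therefore assume $m>C_q$ and set
$$L=\log(8dN),\quad \sigma=\sqrt{C_q/n},\quad \delta=\sqrt{C_q/m},\quad \eta=\delta/18,\quad a=16\sqrt L.$$
For $t,r\ge0$, define the Huber function $h_t(r)=\max_{0\le x\le t}(xr-\delta x^2/2)$.

Let $\hat F_i$ and $\hat G_i^2$ be the averages of $\ell(\cdot,z)$ and $G(z)^2$ over machine $i$'s sample. Put $a_i=\lceil a(1+\hat G_i)\rceil$ and $\Lambda_i=3a_i$. The machine answers queries about
$$f_i(w)=\min_{v\in\mathcal W}\Big\{\hat F_i(v)/\sigma+3h_{a_i}(\|v-w\|_p)\Big\}.\tag{1}$$
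This function is convex and $\Lambda_i$-Lipschitz in $\ell_p$ on $\mathbb R^d$. Moreover, $f_i\le\hat F_i/\sigma$ on $\mathcal W$, $\Lambda_i\ge1$, and $\mathbb E\Lambda_i^2\le CL$. We write $\nabla f_i(w)$ for its subgradient of least $\ell_q$ norm.

### 3.2 The Algorithm

Let $\rho_k=2^{-k}$. Let $k_0\ge0$ be the least integer with $\sum_{k>k_0}8L^3\rho_k^\beta\le1$, and let $k_1=\max\{k_0,\lfloor\log_2(L/\eta)\rfloor\}$. Define a distribution on levels by
$$\pi_k=8L^3\rho_k^\beta\qquad(k_0<k\le k_1),$$
with the remaining mass on $k_0$. Note that $2^{k_0}=\tilde O(1)$. Every level above $k_0$ satisfies $\rho_k\ge\eta/L\ge e^{-3L}$, so there are at most $5L$ such levels.

The server uses a Gaussian vector $\gamma\sim\mathcal N(0,I/L)$ and the regularizer
$$\mathcal R(u)=\tfrac{C_q}2\|u\|_p^2+\tfrac12\|u\|_{1+1/L}^2 .$$

**Algorithm 1 (Multilevel Perturbed Leader).** Start with $M_1=0$. For $i=1,\dots,m-1$:

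1. The server defines
$$U_i=\arg\max_{u\in\mathcal W}\{\langle\gamma,u\rangle-\mathcal R(u)-M_i(u)\},\qquad w_i=\mathbb E_\gamma U_i.$$
It draws $k\sim\pi$ and sends machine $i$ the level $k$ and the points $w^j=[w_i]_{\rho_j^q}$ for $k_0\le j\le k$.

2. For each such $j$, the machine finds the vector $\tilde g^j$ of least $\ell_q$ norm satisfying
$$f_i(u)/\Lambda_i\ge f_i(w^j)/\Lambda_i+\langle\tilde g^j,u-w^j\rangle-2\rho_j\quad\text{for all }u\in\mathbb R^d.\tag{2}$$
It returns $\Lambda_i$ and the vectors $g^j=[\tilde g^j]_{\rho_j}$.

3. The server sets $A_j(u)=\langle g^j,u-w_i\rangle$ and, for $j>k_0$, $s_j=\mathbb E_\gamma(A_j(U_i)-A_{j-1}(U_i))_+$. Let $j^*$ be the first $j>k_0$ with $s_j>12\rho_j$, or $\infty$ if there is none. For $j>k_0$, define
$$\Delta_j=\begin{cases}A_j-A_{j-1},&j<j^*,\\ \frac{12\rho_j}{s_j}(A_j-A_{j-1})_+-12\rho_j,&j=j^*,\\ 0,&j>j^*.\end{cases}$$

4. Call a level $j$ *active* if $j>k_0$ and $\rho_j\ge\eta\Lambda_i/L$. The server updates
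$$M_{i+1}=M_i+\eta\hat f_i,\qquad \hat f_i=\Lambda_i\Big(A_{k_0}+\mathbf 1\{k\text{ active}\}\frac{\Delta_k}{\pi_k}\Big).$$

Finally, the server sends $[\bar w]_{\delta^q}$ to machine $m$, where $\bar w=\frac1{m-1}\sum_{i<m}w_i$. That machine projects this point onto $\mathcal W$ in $\ell_p$ and refines it on its own sample, using Lemma 7.

**Proof sketch.** The usual multilevel estimator would use $A_j-A_{j-1}$ at every level, but these differences need not shrink for nonsmooth losses. The analysis has three parts.

- *Stopping at a kink.* If two consecutive cuts disagree substantially on the random leader $U_i$, their maximum has a substantially larger mean than either cut. This gain pays for the rounding error, so finer levels can be discarded. Every $\Delta_j$ is then convex, has mean zero at $U_i$, and satisfies $\mathbb E_\gamma|\Delta_j(U_i)|=O(\rho_j)$.
- *Stability.* A correction of mean size $\rho$ affects the potential like a gradient of squared norm $\tilde O(\rho^\beta)$. The Gaussian controls its large coordinates, and the regularizer controls its small ones. Level $j$ can thus be sampled with probability $\tilde O(\rho_j^\beta)$.
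- *Local objectives.* Definition (1) reduces the problem to about $m$ stochastic queries at accuracy about $m^{-1/2}$, whatever the value of $n$.

Level $j$ then costs about $m\rho_j^\beta\min\{\rho_j^{-q},d\}$ bits in total, which is $\tilde O(\Gamma(m,d))$.

**Remark 1.** The server's state is determined by the levels and replies so far. In the model of Acharya et al., each machine can therefore draw its own level, simulate the server, and send a single message.

## 4 Discussion

Three questions remain.

- For uniformly bounded gradients, our bounds match when $n=1$ and when the cost of delivering the model dominates. In high dimension the latter covers $n\ge m^{2/(q+2)}$. Does uniform boundedness help for intermediate $n$?
- The hard losses are not linear models. What is the point-to-point complexity of that subclass?
- Our server keeps more state than any one message contains. Can the same total cost be attained on a path of machines with no server?

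## Appendix A: Basic Results

We use two facts from Ball et al. (1994). For $1<r\le2$, the function $\frac12\|\cdot\|_r^2$ is $(r-1)$-strongly convex in $\ell_r$. The function $\frac12\|\cdot\|_q^2$ is $C_q$-smooth in $\ell_q$, so independent centered vectors satisfy
$$\mathbb E\Big\|\sum_tX_t\Big\|_q^2\le C_q\sum_t\mathbb E\|X_t\|_q^2.\tag{3}$$
Since $\|u\|_1\le e\|u\|_{1+1/L}$, the regularizer $\mathcal R$ is $1$-strongly convex in $\ell_p$ and $1/(e^2L)$-strongly convex in $\ell_1$. It takes values in $[0,C_q]$ on $\mathcal W$.

### A.1 Rounding

**Proof of Lemma 1.** The residual $x=w-[w]_{\rho^q}$ satisfies $\|x\|_p^p\le\|x\|_\infty^{p-1}\|x\|_1\le\rho^{q(p-1)}=\rho^p$. The two bounds for $g$ are immediate.

Both $[w]_{\rho^q}/\rho^q$ and $[g]_\rho/\rho$ are integer vectors of $\ell_1$ norm at most $s=\lfloor\rho^{-q}\rfloor$. For the second, use $\|y\|_1\le\|y\|_q^q$ for integer $y$. There are at most $\min\{(2d+1)^s,(2s+1)^d\}$ such vectors. ∎

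### A.2 Concentration in $\ell_q$

**Lemma 2.** *Let $(g_t,G_t)_{t\le n'}$ be i.i.d., with $\|g_t\|_q\le G_t$ and $\mathbb EG_t^2\le1$. Put $\xi=\frac1{n'}\sum_t g_t-\mathbb Eg_1$, $\hat G^2=\frac1{n'}\sum_t G_t^2$ and $\sigma'=\sqrt{C_q/n'}$. Then*
$$\mathbb E\|\xi\|_q^2\le4\sigma'^2,\qquad \Pr\big(\|\xi\|_q>a\sigma'(1+\hat G)\big)\le e^{-2L}.$$

**Proof.** The first bound follows from (3).

For the second, take an independent copy $(g_t',G_t')$ of the sample, with statistics $\xi'$ and $\hat G'$. By Markov's inequality, with probability at least $1/2$ we have both $\|\xi'\|_q\le4\sigma'$ and $\hat G'\le2$. Put $y_t=g_t-g_t'$ and
$$V=\tfrac1{n'}\Big(\sum_t\|y_t\|_q^2\Big)^{1/2}\le(\hat G+\hat G')/\sqrt{n'}.$$
If the event in the lemma also occurs, then $a\ge8$ gives $\|\xi-\xi'\|_q>\frac a4\sqrt{C_q}\,V$.

The $y_t$ are symmetric, so we may multiply them by independent random signs and condition on the $y_t$. By (3), the norm of the signed average has mean at most $\sqrt{C_q}V$. By McDiarmid's inequality, it exceeds its mean by more than $xV$ with probability at most $e^{-x^2/2}$. The probability in the lemma is therefore at most $2e^{-(a/4-1)^2/2}\le e^{-2L}$. ∎

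### A.3 Stability of the Perturbed Leader

For continuous $M:\mathcal W\to\mathbb R$, define
$$\Phi(M)=\mathbb E_\gamma\max_{u\in\mathcal W}\{\langle\gamma,u\rangle-\mathcal R(u)-M(u)\}.$$
Fix a convex $M$. Write $U=u(\gamma)$ for the maximizer, put $w=\mathbb EU$, and define
$$S(\varphi)=\Phi(M+\varphi)-\Phi(M)+\mathbb E\varphi(U).$$
The functional $S$ is convex in $\varphi$ and is unchanged when a constant is added to $\varphi$.

**Lemma 3.** *(a) If $\varphi$ is affine with slope $g$, then $S(\varphi)\le\|g\|_q^2/2$.*

*(b) Let $\psi:\mathbb R\to\mathbb R$ be nondecreasing and $1$-Lipschitz, with $\psi(0)=0$. Suppose that $\|x\|_q\le1$, $e^{-3L}\le\rho\le1$, and*
$$\mathbb E|\psi(\langle x,U-w\rangle)|\le12\rho,\qquad 0<\alpha\le\rho^{1-\beta}/(2L).$$
*Then $\varphi(u)=\alpha\psi(\langle x,u-w\rangle)$ satisfies $S(\varphi)\le CL\alpha^2\rho^\beta$.*

**Proof.** Write $J(u)=\langle\gamma,u\rangle-\mathcal R(u)-M(u)$. For (a), strong concavity gives $J(u)\le J(U)-\frac12\|u-U\|_p^2$. Hence $J(u)-\varphi(u)\le J(U)-\varphi(U)+\frac12\|g\|_q^2$. Maximize over $u$ and take expectations.

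For (b), let $u_1$ maximize $J-\varphi$. Since $J(u_1)\le J(U)$,
$$S(\varphi)\le\mathbb E[\varphi(U)-\varphi(u_1)].\tag{4}$$
Put $\tau=\rho^{\beta/2}$, and let $x'$ retain the coordinates of $x$ that exceed $\tau$ in magnitude. Then
$$\|x-x'\|_\infty\le\tau,\qquad\|x'\|_2\le\tau^{1-q/2}=\rho^{\beta-1}.$$
We compare both terms in (4) with the value at $u_2=u(\gamma-2\alpha x')$.

*Small coordinates.* Let $\Delta=\varphi(u_2)-\varphi(u_1)$. Optimality of $u_1$, followed by strong concavity at $u_2$, gives
$$\begin{aligned}\Delta\ge J(u_2)-J(u_1)&\ge2\alpha\langle x',u_2-u_1\rangle+\frac{\|u_2-u_1\|_1^2}{2e^2L}\\&\ge2\alpha\langle x,u_2-u_1\rangle-2e^2L\alpha^2\tau^2.\end{aligned}$$
If $\Delta>0$, the assumptions on $\psi$ imply $\alpha\langle x,u_2-u_1\rangle\ge\Delta$. So in every case
$$\varphi(u_2)-\varphi(u_1)\le2e^2L\alpha^2\rho^\beta.\tag{5}$$

*Large coordinates.* Let $\phi=\psi(\langle x,U-w\rangle)$ and $s=2\alpha\sqrt L\|x'\|_2$. Then $s\sqrt L\le2\alpha L\rho^{\beta-1}\le1$. Shifting the Gaussian gives
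$$\mathbb E[\varphi(U)-\varphi(u_2)]=\alpha\,\mathbb E[\phi\,(1-e^Y)],\qquad Y=sZ-s^2/2,$$
for a standard normal $Z$.

In the rest of the proof, norms are moment norms of random variables. Since $|\phi|\le2$ and $\rho\ge e^{-3L}$,
$$\|\phi\|_{L/(L-1)}\le(12\rho)^{1-1/L}2^{1/L}\le C\rho.$$
Also $\|Y\|_{2L}\le Cs\sqrt L$ and $\|e^{|Y|}\|_{2L}\le2e^{s^2/2+Ls^2}\le C$. The inequality $|1-e^Y|\le|Y|e^{|Y|}$ then gives $\|1-e^Y\|_L\le Cs\sqrt L$. By Hölder's inequality,
$$\mathbb E[\varphi(U)-\varphi(u_2)]\le C\alpha\rho s\sqrt L\le CL\alpha^2\rho^\beta.$$
Combine this with (4) and (5). ∎

## Appendix B: Proofs from Section 2

For an integer $D$, let $\mathcal V\subseteq\{\pm1\}^D$ be a maximal set whose distinct elements satisfy $\langle v,v'\rangle\le D/2$. By Hoeffding's inequality, each element excludes at most an $e^{-D/8}$ fraction of the cube, so $|\mathcal V|\ge e^{D/8}$.

We draw the hard instances at random. By averaging, we may then assume that the protocol is deterministic.

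**Proof of Theorem 1(a).**

*Step 1: The instance.* Set
$$\tau=\max\{400\sqrt n\,\varepsilon,\ (2/d)^{1/q}\},\qquad\lambda=400\sqrt n\,\varepsilon/\tau,\qquad D=\lfloor\tau^{-q}\rfloor.$$
Let $K$ be the largest power of two not exceeding $(2\tau)^{-(2-\beta)}$. For suitable $c_q$ and $d_q$, we have $256\le K\le D\le d/2$. Denote the first $D$ coordinates of $w$ by $u$ and the next $K$ by $y$.

Let $H$ be a $K\times K$ Hadamard matrix, and let $x_1,\dots,x_K$ be the rows of $K^{-1/q}H$, so that $\|x_j\|_q=1$. For $s\in\{\pm1\}^K$, the vector $y_s=\tau K^{1/q-1}H^\top s$ satisfies
$$\langle x_j,y_s\rangle=\tau s_j,\qquad\|y_s\|_1\le\tau K^{1/2+1/q}\le\tfrac12 .$$

Draw $V\in\mathcal V$ and $s\in\{\pm1\}^K$ uniformly and independently. Given these, an example is generated as follows.

- Draw $Y\in\{\pm1\}^D$ with independent coordinates and mean $V/(4\sqrt n)$.
- Independently draw $\chi\sim\mathrm{Bernoulli}(1/n)$.
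- If $\chi=1$, draw a uniform index $j\in[K]$ and a table $T:\mathcal V\to\{\pm1\}$ with independent entries. The *planted* entry $T(V)$ has mean $\lambda s_j$, and all others have mean zero.

Define
$$\ell_0(w,z)=-32\tau\langle Y,u\rangle+\sqrt n\,\chi\max_{v\in\mathcal V}\{8\tau\langle v,u\rangle-T(v)\langle x_j,y\rangle\}.$$
This loss is convex. Because $\tau D^{1/q}\le1$, its Lipschitz constant is at most $32+9\sqrt n\chi$, which has second moment at most $41^2$.

Let $\mathcal W'=\{w\in\mathcal W:\max_j|\langle x_j,y\rangle|\le\tau\}$, and take
$$\ell(w,z)=\big(\ell_0(w,z)+41\operatorname{dist}_p(w,\mathcal W')\big)/82 .$$
Assumption 1 holds with $G=(73+9\sqrt n\chi)/82$, which equals $1$ when $n=1$. The function $F_0=\mathbb E\ell_0$ is $41$-Lipschitz, so projecting onto $\mathcal W'$ does not increase $F$. We may thus assume $\hat w\in\mathcal W'$.

Choosing $v=V$ in the maximum shows that
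$$\sqrt n\,F_0(w)\ge-\frac\lambda K\sum_js_j\langle x_j,y\rangle.$$
Equality holds at $(u,y)=(V/(2D),y_s)\in\mathcal W'$. Indeed, at that point the term $v=V$ is at least $3\tau$ and every other term is at most $3\tau$. With $\hat s_j=\langle x_j,\hat y\rangle/\tau\in[-1,1]$, it follows that
$$F(\hat w)-F^\star\ge\frac{400\,\varepsilon}{82}\Big(1-\frac{\langle s,\hat s\rangle}K\Big).$$
Expected excess risk at most $\varepsilon$ therefore requires
$$\Pr(\langle s,\hat s\rangle\ge K/2)>1/2.\tag{6}$$

Let $t_i$ be the number of tables on machine $i$, and let $t=\lceil\log_2(8em)\rceil$. We have $\mathbb Et_i=1$ and $\mathbb E2^{t_i}\le e$. Outside an event of probability $1/4$, therefore, $\max_it_i\le t$ and $t_m\le8$. From now on, condition on any values of all the indicators $\chi$ and indices $j$ that satisfy these bounds. These variables are independent of $(V,s)$.

*Step 2: Short conversations reveal little.* Let $X_i$ consist of the vectors $Y$ and the tables on machine $i$. Let $\mu_{v,\kappa}$ be its law given $V=v$ and planted entries $\kappa\in\{\pm1\}^{t_i}$. Let $\nu_v$ be the uniform average of these laws over $\kappa$. For a set $E$ of inputs, put
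$$\zeta_v(E)=\max_\kappa|\mu_{v,\kappa}(E)-\nu_v(E)|.$$

With respect to the uniform law on inputs, $\mu_{v,\kappa}-\nu_v$ has density
$$\prod_{r\le n,\ l\le D}\Big(1+\frac{v_lY_{r,l}}{4\sqrt n}\Big)\cdot\Big(2^{t_i}\mathbf 1\{T_e(v)=\kappa_e\text{ for all }e\}-1\Big).$$
For fixed $\kappa$, these densities are orthogonal as $v$ varies. This is because the second factors are centered, mutually independent, and independent of the vectors $Y$. Each squared norm is at most $2^t(1+\frac1{16n})^{nD}\le2^te^{D/16}$. Bessel's inequality gives
$$\sum_v|\mu_{v,\kappa}(E)-\nu_v(E)|^2\le2^te^{D/16}.$$
Summing over $\kappa$, dividing by $|\mathcal V|$ and taking square roots, we get
$$\mathbb E_V\,\zeta_V(E)\le2^te^{-D/32}.\tag{7}$$

For a large absolute constant $C_1$, put $b_0=\lfloor D/100\rfloor$ if $D\ge C_1\log(2m)$, and $b_0=0$ otherwise. In both cases $b_0+1\ge cD/\log(2m)$. Call a machine $i<m$ *light* if its channel carries at most $b_0$ bits in the execution. All other machines, including machine $m$, are *heavy*.

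A channel history determines the set $E$ of inputs on which the machine would give the replies in that history. This set does not depend on $v$. Call the history *revealing* for $v$ if $\zeta_v(E)>\nu_v(E)/(2m)$. Given $V=v$ and $s$, a revealing history occurs with probability at most $\nu_v(E)+\zeta_v(E)\le3m\zeta_v(E)$.

Counting directions as well as bits, each machine has at most $4^{b_0+1}$ histories of length at most $b_0$. By (7), when $D\ge C_1\log(2m)$, the probability that some light machine has a revealing history is at most
$$m\cdot4^{b_0+1}\cdot3m\cdot2^te^{-D/32}\le12m^22^te^{-D/60}\le1/8.$$
When $b_0=0$ this probability is zero, since the empty history has $\zeta_v=0$.

*Step 3: Few heavy machines do not suffice.* Suppose that
$$b\le\frac{(b_0+1)K}{32\,t\lambda^2}.\tag{8}$$
The heavy machines then hold at most $8+tb/(b_0+1)\le K/(16\lambda^2)$ tables.

Fix $V=v$. Let $\omega$ consist of the transcript, $X_m$, and the planted entries on all heavy machines. The output is a function of $\omega$. Let $\mathcal G$ be the set of $\omega$ in which no light history is revealing.

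For $\theta\in[0,1]$, write $P_{s,\theta}$ for the law of $\omega$ when $\lambda$ is replaced by $\theta$. The law $P_0=P_{s,0}$ does not depend on $s$. Define
$$Z_{s,\theta}(\omega)=\prod_{\text{tables }e\text{ on heavy machines}}(1+\theta s_{j_e}\kappa_e).$$

Given $v$ and $s$, the inputs are independent. A transcript occurs exactly when each input lies in the set $E$ determined by its channel history. Hence $P_{s,\theta}(\omega)$ is a product of one factor per machine.

A heavy machine's factor is its factor under $P_0$ times its contribution to $Z_{s,\theta}$. A light machine's factor is a mixture of the numbers $\mu_{v,\kappa}(E)$. On $\mathcal G$, this mixture is within a factor $1\pm\frac1{2m}$ of $\nu_v(E)$, which is the factor under $P_0$. Thus
$$\tfrac12Z_{s,\theta}(\omega)P_0(\omega)\le P_{s,\theta}(\omega)\le2Z_{s,\theta}(\omega)P_0(\omega)\qquad(\omega\in\mathcal G).\tag{9}$$

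Put $\lambda'=2\lambda/(1+\lambda^2)\le1$. For $x=\pm1$ we have $(1+\lambda x)^2=(1+\lambda^2)(1+\lambda'x)$. The bound on the number of tables therefore gives $Z_{s,\lambda}^2\le e^{K/16}Z_{s,\lambda'}$. By the lower bound in (9),
$$\mathbb E_0[\mathbf 1_{\mathcal G}Z_{s,\lambda}^2]\le2e^{K/16}.$$

Under $P_0$, the vector $\hat s$ is independent of $s$. Hoeffding's inequality bounds the probability of $\langle s,\hat s\rangle\ge K/2$ by $e^{-K/8}$. The upper bound in (9) and Cauchy–Schwarz now yield
$$\mathbb E_sP_{s,\lambda}\big(\mathcal G\cap\{\langle s,\hat s\rangle\ge K/2\}\big)\le2\sqrt{2e^{K/16}e^{-K/8}}\le1/8.$$

Adding the exceptional events, the probability in (6) is at most $\frac14+\frac18+\frac18=\frac12$. This contradiction shows that (8) fails, and so
$$b\ge\frac{c\,DK}{\lambda^2\log^2(2m)}\ge\frac{c\,\tau^{-(q-\beta)}}{n\varepsilon^2\log^2(2m)}.$$
Substituting the value of $\tau$ proves (a). ∎

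**Proof of Theorem 1(b).** Take $D=\min\{d,\lfloor(16\varepsilon)^{-q}\rfloor\}$ and draw $V$ uniformly from $\mathcal V$. Let every example equal $V$, padded with zeros, and let $\ell(w,z)=\|w-z/D\|_p$.

Distinct codewords differ in at least $D/4$ coordinates, so the possible minimizers are at distance at least $D^{-1/q}/2\ge8\varepsilon$ from one another. By Markov's inequality, the output lies within $2\varepsilon$ of $V/D$, and so identifies $V$, with probability at least $1/2$. The server has at most $2^b$ possible outputs. Hence $2^b\ge e^{D/8}/2$. ∎

## Appendix C: Proofs from Section 3

Fix a round $i$. For the analysis, define $g^j$, $A_j$ and $\Delta_j$ at all levels, including those above the sampled level. They depend only on the past and on machine $i$'s sample. The function $\Delta_k$ involves only levels up to $k$, so it agrees with the one the server computes.

**Lemma 4.** *The vectors $\tilde g^j$ exist, and $\|g^j\|_q\le\|\tilde g^j\|_q\le\|\nabla f_i(w_i)\|_q/\Lambda_i\le1$. The function $A_{k_0}$ and every $\Delta_j$ are convex and have mean zero at $U_i$. For every $k\ge k_0$ and $u\in\mathcal W$,*
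$$A_{k_0}(u)+\sum_{k_0<j\le k}\Delta_j(u)\le\frac{f_i(u)-f_i(w_i)}{\Lambda_i}+6\rho_k.\tag{10}$$

**Proof.** The function $f_i/\Lambda_i$ is $1$-Lipschitz, and $\|w^j-w_i\|_p\le\rho_j$. Hence $\nabla f_i(w_i)/\Lambda_i$ belongs to the closed convex set defined by (2). This proves the first assertion. The second follows from $\mathbb E_\gamma U_i=w_i$ and the definition of $s_j$.

In (2), replacing $w^j$ by $w_i$ costs at most $2\rho_j$. Replacing $\tilde g^j$ by $g^j$ costs at most another $2\rho_j$, since $\|u-w_i\|_1\le2$. Therefore
$$A_j(u)\le\frac{f_i(u)-f_i(w_i)}{\Lambda_i}+6\rho_j.$$
If $k<j^*$, the left side of (10) equals $A_k(u)$, and we are done. Otherwise, since $12\rho_{j^*}/s_{j^*}<1$, it is at most
$$\max\{A_{j^*-1}(u),A_{j^*}(u)\}-6\rho_{j^*-1}\le\frac{f_i(u)-f_i(w_i)}{\Lambda_i}.\qquad∎$$

**Lemma 5.** *For each fixed $u\in\mathcal W$,*
$$\mathbb E\sum_{i<m}\big(f_i(w_i)-f_i(u)\big)\le\frac{CC_q}\eta+\eta\sum_{i<m}\mathbb E\|\nabla f_i(w_i)\|_q^2+C\eta m.$$

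**Proof.** Condition on the past and on machine $i$'s sample, and let $\mathbb E_k$ average over the level. Since $\Lambda_i\ge1$, the active levels form an interval $\{k_0+1,\dots,k'\}$ with $k_0\le k'\le k_1$. The interval may be empty. In either case $\rho_{k'+1}<\eta\Lambda_i/L$, so (10) gives
$$\mathbb E_k\hat f_i(u)\le f_i(u)-f_i(w_i)+12\eta\Lambda_i^2/L.\tag{11}$$

By Lemma 4, $M_i$ is convex and $\mathbb E_\gamma\hat f_i(U_i)=0$. Taking $M=M_i$ in Appendix A.3 and using convexity of $S$,
$$\Phi(M_{i+1})-\Phi(M_i)=S(\eta\hat f_i)\le\tfrac12S(2\eta\Lambda_iA_{k_0})+\tfrac12\mathbf 1\{k\text{ active}\}\,S(2\eta\Lambda_i\Delta_k/\pi_k).$$
Lemmas 3(a) and 4 bound the first term by $\eta^2\|\nabla f_i(w_i)\|_q^2$.

The second term vanishes for $k>j^*$. For active $k\le j^*$, its argument has the form in Lemma 3(b), up to an additive constant, with
$$x=\frac{g^k-g^{k-1}}2,\qquad\alpha=\frac{4\eta\Lambda_i}{\pi_k}\le\frac{\rho_k^{1-\beta}}{2L^2}.$$
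For $k<j^*$, take $\psi(t)=t$. The expectation in that lemma is then $s_k\le12\rho_k$, because $A_k-A_{k-1}$ has mean zero. For $k=j^*$, take $\psi(t)=(12\rho_k/s_k)t_+$, for which the expectation is $6\rho_k$.

The average of the second term over $k$ is thus at most
$$\sum_{k\text{ active}}\frac{CL\eta^2\Lambda_i^2\rho_k^\beta}{\pi_k}\le\frac{C\eta^2\Lambda_i^2}L.$$

Finally, $\Phi(M_1)\le\mathbb E\|\gamma\|_\infty\le\sqrt2$ and $\Phi(M_m)\ge-C_q-M_m(u)$. Summing over $i$ gives
$$-\eta\sum_{i<m}\mathbb E\hat f_i(u)\le C_q+\sqrt2+\eta^2\sum_{i<m}\mathbb E\Big[\|\nabla f_i(w_i)\|_q^2+\frac{C\Lambda_i^2}L\Big].$$
Combine this with (11) and $\mathbb E\Lambda_i^2\le CL$. ∎

Next we compare the local objectives with the convex function
$$F^\flat(w)=\min_{v\in\mathcal W}\{F(v)/\sigma+h_a(\|v-w\|_p)\}.$$
The comparison supplies a term that cancels the squared gradients in Lemma 5.

**Lemma 6.** *For each fixed $w\in\mathcal W$,*
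$$\mathbb Ef_i(w)\ge F^\flat(w)+\eta\,\mathbb E\|\nabla f_i(w)\|_q^2-6\delta.$$

**Proof.** Let $v^\circ$ attain $F^\flat(w)$. By first-order optimality, there is $g\in\partial F(v^\circ)$ such that
$$\langle g,v-v^\circ\rangle/\sigma+h_a(\|v-w\|_p)\ge h_a(\|v^\circ-w\|_p)\qquad(v\in\mathcal W).$$
For convex integrands with finite expectation on $\mathbb R^d$, every subgradient of the expectation is the mean of a measurable selection of subgradients (Rockafellar and Wets, 1982). So $g=\mathbb Eg(z)$, with $g(z)\in\partial\ell(v^\circ,z)$ and $\|g(z)\|_q\le G(z)$. Let $\xi$ be the average of $g(z)-g$ over machine $i$'s sample, and put $X=\|\xi\|_q/\sigma$.

Let $\hat v$ attain (1), and put $r=\|\hat v-w\|_p\le2$. We have $\hat F_i(\hat v)\ge\hat F_i(v^\circ)+\langle g+\xi,\hat v-v^\circ\rangle$ and $h_{a_i}\ge h_a$. Consequently,
$$f_i(w)\ge\frac{\hat F_i(v^\circ)+\langle\xi,w-v^\circ\rangle}\sigma+h_a(\|v^\circ-w\|_p)+\big[h_{a_i}(r)-Xr\big]+h_{a_i}(r).$$

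The first two terms together have expectation $F^\flat(w)$. The bracket is at least $-\delta X^2/2$ when $X\le a_i$, and at least $-2X$ otherwise. By Lemma 2 and Cauchy–Schwarz, its expectation is at least $-2\delta-4e^{-L}\ge-6\delta$.

For the last term, put $x=h_{a_i}'(r)=\min\{r/\delta,a_i\}$. For every $y$ we have $f_i(w+y)-f_i(w)\le3h_{a_i}(r+\|y\|_p)-3h_{a_i}(r)$, which implies $\|\nabla f_i(w)\|_q\le3x$. Hence
$$h_{a_i}(r)\ge\delta x^2/2\ge\eta\|\nabla f_i(w)\|_q^2.\qquad∎$$

It remains to describe the computation on machine $m$.

**Lemma 7.** *Given $w\in\mathcal W$ and $n$ fresh examples, one can compute $\hat w\in\mathcal W$ such that, for every $u\in\mathcal W$,*
$$\mathbb EF(\hat w)\le F(u)+C\sigma\big(\delta+h_a(\|u-w\|_p)\big).$$

**Proof.** Write $r=\|u-w\|_p$. If $n=1$, return $w$. This suffices because $F$ is $1$-Lipschitz, $\sigma\ge1$, and $r\le h_a(r)+\delta/2$.

Otherwise, split the sample into two parts, each of size at least $n/3$. Consider stochastic mirror descent on the first part, over a closed convex subset of $\mathcal W$ containing $w$. Start at $w$, with regularizer $\frac{C_q}2\|\cdot-w\|_p^2$ and step size $t\sigma$. The standard guarantee (Nemirovski et al., 2009) says that the averaged iterate $v$ satisfies
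$$\mathbb EF(v)\le F(u)+\frac{3\sigma r^2}{2t}+\frac{t\sigma}2\tag{12}$$
whenever $u$ belongs to that subset.

For $0\le j\le J:=\lceil\log_2(1/\delta)\rceil$, compute such an iterate $v_j$ over $\{v\in\mathcal W:\|v-w\|_p\le2^ja\delta\}$. Use $t=\delta$ for $j=0$ and $t=2^ja\delta$ for $j\ge1$.

Let $\tilde F$ and $\tilde G^2$ be the averages of the loss and of $G^2$ over the second part. Put
$$e_j=2a\sigma(1+\tilde G)\|v_j-v_0\|_p,$$
and return the $v_j$ that minimizes $\tilde F(v_j)+e_j$.

Condition on the first part. For each $v_j\ne v_0$, apply Lemma 2 to the scalars $(\ell(v_j,z)-\ell(v_0,z))/\|v_j-v_0\|_p$. Except with probability $Je^{-2L}$, every difference $\tilde F(v_j)-\tilde F(v_0)$ is within $e_j$ of $F(v_j)-F(v_0)$. On this event, $F(\hat w)\le F(v_j)+2e_j$ for all $j$. The exceptional event adds at most $2Je^{-2L}\le C\sigma\delta$ to the expected risk.

If $r\le a\delta$, take $j=0$. Since $e_0=0$, (12) gives $\mathbb EF(\hat w)-F(u)\le C\sigma(\delta+r^2/\delta)$.

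If $r>a\delta$, take $j$ with $r\le2^ja\delta<2r$. Then $\|v_j-v_0\|_p\le3r$ and $\mathbb Ee_j\le12a\sigma r$, so $\mathbb EF(\hat w)-F(u)\le C\sigma(\delta+ar)$.

The lemma follows from $h_a(r)\ge\frac12\min\{r^2/\delta,ar\}$. ∎

**Proof of Theorem 2.**

*Risk.* Let $w^\star$ minimize $F$ on $\mathcal W$. Then $\mathbb Ef_i(w^\star)\le F^\star/\sigma$. The point $w_i$ is independent of machine $i$'s sample, so Lemma 6 applies conditionally on $w_i$. Substitute it into Lemma 5 with $u=w^\star$. The squared gradient terms cancel, and convexity of $F^\flat$ gives
$$\mathbb EF^\flat(\bar w)-F^\star/\sigma\le\frac{CC_q}{\eta(m-1)}+C\delta\le C\delta.$$

The point $w$ used by machine $m$ satisfies $\|w-\bar w\|_p\le2\delta$. Condition on $\bar w$, and apply Lemma 7 with $u$ the minimizer defining $F^\flat(\bar w)$. Since $h_a(r+2\delta)\le2h_a(r)+4\delta$ and $F(u)\ge F^\star$,
$$\mathbb EF(\hat w)-F^\star\le C\sigma\big(\delta+\mathbb EF^\flat(\bar w)-F^\star/\sigma\big)\le C\sigma\delta=\frac{CC_q}{\sqrt N}.$$

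*Communication.* By Lemma 1, the vectors exchanged with a machine at level $k$ take $\tilde O(\min\{2^{kq},d\})$ bits. The base level therefore costs $\tilde O(m)$ bits in total.

For $k>k_0$, a Chernoff bound shows that at most $2m\pi_k+2L$ machines receive level $k$, except with probability $e^{-2L}$. Since $2^k=\tilde O(\sqrt m)$, their total cost is
$$\tilde O\big((m2^{-k\beta}+1)\min\{2^{kq},d\}\big)=\tilde O(\Gamma(m,d)).$$
There are at most $5L$ such levels. The message to machine $m$ costs $\tilde O(\min\{m^{q/2},d\})$ bits, which is also $\tilde O(\Gamma(m,d))$.

By Markov's inequality, all $\hat G_i$ are at most $N$ except with probability $1/N$. Each integer $\Lambda_i$ then takes $O(L)$ bits.

The total is thus within a budget of $\tilde O(\Gamma(m,d))$ except with probability $O(1/N)$. If the budget would be exceeded, halt and output a fixed point of $\mathcal W$. This makes the communication bound hold in the worst case and adds $O(1/N)$ to the expected risk.

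*Delivering the model.* Machine $m$ sends $[\hat w]_{\rho^q}$ with $\rho=N^{-1/2}$, and the server projects it onto $\mathcal W$ in $\ell_p$. By Lemma 1, this takes $\tilde O(\min\{N^{q/2},d\})$ bits and adds at most $2/\sqrt N$ to the risk.

For linear models, use Maurey sampling instead, as Acharya et al. do. Send $N$ independent elements of $\{0,\pm e_1,\dots,\pm e_d\}$, each with mean $\hat w$, at a cost of $O(N\log(2d))$ bits. Their average $\tilde w$ satisfies $\mathbb E\langle\tilde w-\hat w,x\rangle^2\le\|x\|_\infty^2/N$ for every $x$. The link is $1$-Lipschitz and $\mathbb E\|x\|_\infty^2\le1$, so the expected risk grows by at most $1/\sqrt N$. ∎
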